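# The Optimal Bayes Regret of Gaussian Bandits up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal Bayes regret of a $K$-armed Gaussian bandit up to an additive term that does not depend on the horizon $n$. Our upper and lower bounds hold for every $n$ and have the same explicit main term. For unit noise, it expands as $c_h(\frac12\log^2 n-\frac32\log n\log\log n)+\dots$, where $c_h$ depends on the prior, and we identify every unbounded term. The upper bound is attained by an upper confidence bound algorithm that does not know the prior. This algorithm is therefore within a constant of the Bayes-optimal policy for each prior in a large class, which includes all non-degenerate Gaussians. Our results improve on the finite-time $(8+o(1))c_h\log^2 n$ upper bound of Atsidakou et al. (2023), and reduce the $o(\log^2 n)$ error in the asymptotic theory of Lai (1987) to $O(1)$.

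## 1 Introduction

In a *stochastic multi-armed bandit* (Lai and Robbins, 1985; Lattimore and Szepesvári, 2020), a learner chooses one of $K$ actions in each of $n$ rounds and sees a noisy reward for that action only. Its *regret* is the reward lost by not knowing the best action. When the mean rewards are drawn from a prior $h$, the average of this loss is the *Bayes regret*. A policy that minimizes it is given by a dynamic program over posteriors. The program is rarely tractable, and it gives no formula for the minimum $R^*(n)$.

The first-order behavior of $R^*(n)$ is known. Lai (1987) proved matching asymptotic bounds of order $c_h\log^2 n$, including the constant. Atsidakou et al. (2023) proved a finite-time upper bound of this order for BayesUCB, with a leading constant 16 times larger. They also called for finite-time lower bounds, because first-order asymptotics cannot tell how much a learner gains from knowing the prior.

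We prove such a lower bound and match it up to an additive constant. Our contributions are:

1. We give a finite-time Bayes regret upper bound for BayesUCB with a flat prior and a suitable confidence level (Theorem 1). The remainder does not depend on $n$.
2. We give a finite-time lower bound for all policies, with the same main term (Theorem 2).
3. We conclude that knowing the prior and solving the dynamic program saves only $O(1)$ regret over this simple algorithm (Corollary 3). The prior may be correlated and non-Gaussian.
4. We compute $R^*(n)$ up to $O(1)$ in closed form (Corollary 5). The prior enters through only two numbers.

Section 2 defines the problem and Section 3 the algorithm. The bounds are stated in Section 4, related to earlier work in Section 5, and evaluated on an example in Section 6. Section 7 discusses open problems. All proofs are in Appendix A.

## 2 Setting

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $x^-=(-x)^+$. The variable $Z$ is standard normal, with density $\varphi$ and tail $\bar\Phi(x)=\mathbb P(Z>x)$. The letters $C$ and $c$ denote positive universal constants, which may change between occurrences.

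The action set is $[K]$, where $K\ge2$. A parameter $\theta\in\mathbb R^K$ is drawn from a prior density $h$. In round $t\in[n]$, the learner takes action $A_t$ and observes $Y_t\sim\mathcal N(\theta_{A_t},\sigma^2)$, with independent noise. It knows $n$ and $\sigma$, and may randomize.

The optimal action is $A_*=\arg\max_a\theta_a$ and the gap of action $a$ is $\Delta_a=\theta_{A_*}-\theta_a$. Let $\theta_{-a}$ be $\theta$ without entry $a$, and let $\theta_a^*=\max_{a'\ne a}\theta_{a'}$. The *signed gap* is $D_a=\theta_a^*-\theta_a$, so that $\Delta_a=D_a^+$. If a policy takes action $a$ a total of $N_a$ times, its Bayes regret is
$$R(n)=\mathbb E\Big[\sum_a N_a\Delta_a\Big].$$
The infimum over all policies, including those that depend on $h$, is $R^*(n)$.

**Assumption 1.** *The density $h$ is positive and has a finite mean. There is $\sigma_0>0$ such that $\theta_a\mapsto\log h(\theta)+\theta_a^2/(2\sigma_0^2)$ is convex for all $a$ and $\theta_{-a}$.*

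We make this assumption throughout. It holds for the prior $\mathcal N(\mu_0,\sigma_0^2I_K)$ of Atsidakou et al. (2023). It holds for any non-degenerate $\mathcal N(\mu_0,\Sigma_0)$, with $\sigma_0^{-2}=\max_a(\Sigma_0^{-1})_{aa}$. Since mixtures of log-convex functions are log-convex, it also holds for the convolution of $\mathcal N(0,\sigma_0^2I_K)$ with any distribution that has a finite mean.

## 3 Algorithm

BayesUCB (Kaufmann et al., 2012) takes the action with the highest posterior quantile. We use a flat prior, and tail probability $2k/n$ for an action that has been taken $k$ times. Define $q(r)\ge0$ by
$$\bar\Phi(q(r))=\min\{2/r,\,1/2\}.$$
Let $N_{t,a}$ be the number of observations of action $a$ before round $t$, and let $\hat\theta_{t,a}$ be their average. The index is
$$U_{t,a}=\hat\theta_{t,a}+\frac{\sigma\,q(n/N_{t,a})}{\sqrt{N_{t,a}}},\tag{1}$$
with $U_{t,a}=\infty$ when $N_{t,a}=0$.

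> **Algorithm 1.** In each round $t\in[n]$, take an action $A_t\in\arg\max_aU_{t,a}$ and observe $Y_t$.

The form of this index has a long history. Exploration rates that depend on $n/N_{t,a}$ are due to Lai (1987). The level $2k/n$ is the small-time approximation to the optimal stopping boundary of the continuous-time one-armed bandit (Chernoff and Ray, 1965; Chernoff, 1967). Our contribution is its analysis with $K$ unknown means.

## 4 Matching Bayes Regret Bounds

Both bounds are stated in terms of one function. For $y>0$, let $\omega(y)$ be the positive solution of
$$\omega^3e^{\omega}=\frac{y^2}{8\pi},\qquad\text{and let}\qquad G(y)=\omega(y)+\frac{\omega(y)}{\omega(y)+4}.$$
As $y\to\infty$, we have $G(y)=2\log y-3\log\log y+1-\log(64\pi)+o(1)$. The main term of our bounds is
$$B(n)=\mathbb E\Bigg[\sum_{a\ne A_*}\frac{\sigma^2\,G(n\Delta_a^2/\sigma^2)}{\Delta_a}\Bigg].\tag{2}$$
Each summand is at most $\sigma\sqrt n$, so the gaps need no clipping.

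### 4.1 Upper Bound

**Theorem 1.** *For every $n\ge1$, the Bayes regret of Algorithm 1 satisfies*
$$R(n)\le B(n)+C\sum_a\mathbb E[\Delta_a]+CK\frac{\sigma^2}{\sigma_0}\Big(1+\frac{\sigma}{\sigma_0}\Big).$$

We prove this in Appendix A.2. The sum $\sum_a\mathbb E[\Delta_a]$ is the cost of trying each action once.

### 4.2 Lower Bound

**Theorem 2.** *For every $n\ge1$,*
$$R^*(n)\ge B(n)-\frac{\sigma^2}{\sigma_0^2}\sum_a\mathbb E[\Delta_a]-CK(\log K)^2\,\frac{\sigma^2}{\sigma_0}.$$

We prove this in Appendix A.3. Subtracting the two bounds gives a direct comparison with the Bayes-optimal policy.

**Corollary 3.** *For every $n\ge1$, the Bayes regret of Algorithm 1 satisfies*
$$R(n)-R^*(n)\le\Big(C+\frac{\sigma^2}{\sigma_0^2}\Big)\sum_a\mathbb E[\Delta_a]+CK\frac{\sigma^2}{\sigma_0}\Big((\log K)^2+\frac{\sigma}{\sigma_0}\Big).$$

Algorithm 1 uses neither $h$ nor $\sigma_0$. So the value of the prior as side information is bounded uniformly in the horizon. The bound grows as $\sigma_0\to0$, and a concentrated prior can still be useful at short horizons.

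### 4.3 Dependence on the Prior

We now integrate out the gaps. Let $w$ be the sum of the densities of $D_1,\dots,D_K$.

**Lemma 4.** *The density of each $D_a$ is at most $\sigma_0^{-1}$ and is $\sigma_0^{-2}$-Lipschitz.*

The proof is in Appendix A.4. The lemma shows that the following constants are finite:
$$c_h=w(0),\qquad\kappa_h=\int_0^\infty\frac{w(u)-c_h\mathbf 1\{u\le\sigma\}}{u}\,du.$$
For a factored prior, $c_h=\sum_a\int h_a(\theta_a^*)h_{-a}(\theta_{-a})\,d\theta_{-a}$. This is the complexity term of Lai (1987) and Atsidakou et al. (2023).

**Corollary 5.** *Fix $h$ and $\sigma$, and let $\omega_n=\omega(n)$. As $n\to\infty$,*
$$\frac{R^*(n)}{\sigma^2}=c_h\Big(\frac{\omega_n^2}{8}+\omega_n-\frac{\log\omega_n}{4}\Big)+\kappa_h\omega_n+O(1).$$
*In particular, with $L=\log n$,*
$$\frac{R^*(n)}{\sigma^2}=\frac{c_h}{2}L^2-\frac{3c_h}{2}L\log L+\Big[\Big(2-\frac{\log(64\pi)}{2}\Big)c_h+2\kappa_h\Big]L+\frac{9c_h}{8}(\log L)^2+O(\log L).$$
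*Both formulas also hold for the Bayes regret of Algorithm 1.*

The proof is in Appendix A.5.

## 5 Comparison to Prior Works

We discuss lower bounds, upper bounds, and proof techniques in turn. All comparisons are for a fixed prior.

### 5.1 Prior Lower Bounds

Lai (1987, Theorem 3) studied one-parameter exponential families under regularity conditions on the prior. In our notation, the optimal Bayes regret there is $(\frac12+o(1))\sigma^2c_h\log^2n$. Kaufmann (2018) gave an extension of the lower bound for product priors. These results identify the first term of Corollary 5. They do not distinguish policies whose regrets differ by $\log n\log\log n$ or by $\log n$. For Gaussian rewards, Theorem 2 holds at every horizon and cannot be raised by any unbounded function of $n$.

### 5.2 Prior Upper Bounds

Theorem 1 and Corollary 2 of Atsidakou et al. (2023) concern BayesUCB with a fixed failure probability $\delta$ and gaps clipped at $\varepsilon$. With their choice $\delta=\varepsilon=1/n$, both bounds are $(8+o(1))\sigma^2c_h\log^2n$.

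A better finite-time bound can be obtained from frequentist results. For Lai's index, Ren and Zhang (2024) bound the regret due to action $a$ by $\sigma^2(2\log y-2\log\log y+O(1))/\Delta_a+\Delta_a$ for large $y=n\Delta_a^2/\sigma^2$. Averaging their bound over the prior gives the third row below. It is the strongest upper bound that we can extract from earlier work.

| Result | Bayes regret divided by $\sigma^2c_h$ | Finite-time | Matching lower bound |
|---|---|---|---|
| Lai (1987) | $\frac12L^2+o(L^2)$ | no | up to $o(L^2)$ |
| Atsidakou et al. (2023) | $8L^2+o(L^2)$ | yes | in order only |
| Ren and Zhang (2024), averaged | $\frac12L^2-L\log L+O(L)$ | yes | first term only |
| This work | $\frac12L^2-\frac32L\log L+\dots+O(1)$ | yes | up to $O(1)$ |

Ren and Zhang (2024) also obtain the numerator $2\log n-3\log\log n+O(1)$ with a constant exploration level. It involves $n$ instead of $y$, and this doubles the leading term after averaging.

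Other Bayesian analyses address different regimes. The bounds of Russo and Van Roy (2014) and Zhu et al. (2026) grow as $\sqrt n$. The exact results of Singhvi et al. (2026) are for high-dimensional linear bandits.

### 5.3 Technical Novelty

Both theorems rest on one Gaussian inequality, Lemma 6. Consider the posterior cost of abandoning an action after $k$ observations. The function $G$ is chosen so that the posterior mean of that action's summand in (2) lies below this cost, and touches it at the boundary given by (1). Both statements hold up to an error whose integral over all gaps is bounded in $n$. Bounding a stopping cost by a martingale is a standard device (see Rogers, 2002). The new step is an explicit martingale of this accuracy.

The lower bound needs two more steps. A pathwise inequality splits the regret into $K$ one-armed costs without counting any loss twice. A sign-change argument, in the spirit of Karlin and Novikoff (1963), then extends the Gaussian inequality to all posteriors allowed by Assumption 1.

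The upper bound starts by conditioning on the lowest index of the optimal action, as in Ren and Zhang (2024). Lemma 7(c) also follows their counting argument. That estimate loses $O(1/\Delta_a)$ regret per action, which integrates to $\log n$, so we use it only for large gaps. For small gaps, we integrate against Lebesgue measure first and apply Lemma 6 when the action is abandoned.

## 6 Example

Let $K=2$ and $h=\mathcal N(0,\sigma_0^2I_2)$. Then $w(u)=c_he^{-u^2/(4\sigma_0^2)}$ and
$$c_h=\frac1{\sqrt\pi\,\sigma_0},\qquad\kappa_h=c_h\Big(\log\frac{2\sigma_0}{\sigma}-\frac\gamma2\Big),$$
where $\gamma$ is Euler's constant. So the optimal Bayes regret of the symmetric two-armed Gaussian bandit is
$$R^*(n)=\frac{\sigma^2}{\sqrt\pi\,\sigma_0}\Big[\frac{\omega_n^2}8+\Big(1-\frac\gamma2+\log\frac{2\sigma_0}\sigma\Big)\omega_n-\frac{\log\omega_n}4\Big]+O(1).$$

## 7 Conclusions

The optimal Bayes regret of a Gaussian bandit equals (2) up to a horizon-free term, and a prior-free index policy attains it to the same accuracy.

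Several questions remain. We have not computed the universal constant $C$ or optimized the dependence of the remainders on $\sigma/\sigma_0$. Our proofs use Gaussian rewards and a known horizon. They do not cover Bernoulli rewards, or linear bandits with more actions than dimensions, where the prior on the mean rewards is degenerate.

## A Proofs

After dividing all rewards by $\sigma$, we may assume that $\sigma=1$. Let $s_0=\sigma_0^{-2}$. Constants in $O(\cdot)$ are universal, except in Appendix A.5. We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1\{E\}]$.

### A.1 A Gaussian Inequality

Let $\psi(x)=\mathbb E(Z-x)^+$. Then $\psi'=-\bar\Phi$, $\mathbb E(z+Z)^-=\psi(z)$, and $\mathbb E(z+Z)^+=z+\psi(z)$. We use the standard bounds
$$\bar\Phi(x+y)\le\bar\Phi(x)e^{-xy-y^2/2},\qquad\psi(x)\le\bar\Phi(x)\le2\varphi(x)\qquad(x,y\ge0),\tag{3}$$
and the Mills ratio expansions
$$\bar\Phi(x)=\frac{\varphi(x)}x\big(1-x^{-2}+O(x^{-4})\big),\qquad\frac{\psi(x)}{\bar\Phi(x)}=\frac1x-\frac2{x^3}+O(x^{-5}).\tag{4}$$

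Write $G(y)=\Gamma(\lambda)$, where $\lambda=\log(y^2/(8\pi))=\omega+3\log\omega$. Then $d\omega/d\lambda=\omega/(\omega+3)$ and
$$\Gamma'=\Big(1+\frac4{(\omega+4)^2}\Big)\frac\omega{\omega+3}\in(0,1).\tag{5}$$
For large $\omega$, we have $\Gamma'=1+O(1/\omega)$, and each fixed higher derivative is $O(\omega^{-2})$. Also, $G(y)\le2+2(\log y)^+$.

Define
$$f(y)=\frac{G(y^2)}y\ \text{ for }y>0,\qquad f(y)=0\ \text{ for }y\le0,\qquad\rho(y)=\frac1{(e+|y|)\log^2(e+|y|)}.$$
Then $\int_{\mathbb R}\rho=2$. Since $G\le5\omega/4$, we have $f^4\le(5/4)^4\omega e^{-\omega}/(8\pi)$, and so $0\le f\le1$. A change of variable gives
$$\int_0^xf(y)\,dy=\int_0^{\omega(x^2)}\frac{(\omega+3)(\omega+5)}{4(\omega+4)}\,d\omega=\Big[\frac{\omega^2}8+\omega-\frac14\log\Big(1+\frac\omega4\Big)\Big]_{\omega=\omega(x^2)}.\tag{6}$$

For any function $g$ and $r>0$, let $g_r(x)=\sqrt r\,g(\sqrt r\,x)$. Then
$$g_n(x/\sqrt s)=\sqrt s\,g_{n/s}(x),\qquad B(n)=\sum_a\mathbb E f_n(D_a)=\int_0^\infty w(u)f_n(u)\,du.\tag{7}$$
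Finally, define the costs used in the lower and upper bounds:
$$\ell(r,x)=\min\{x^+,\sqrt r\}+\big((r-1)x^--r^{3/4}\big)^+,\qquad j(r,x)=x^++rx^--f_r(x).$$

**Lemma 6.** *There is a universal $r_1$ such that the following hold with $q=q(r)$.*

*(a) For $r>4$, we have $q^2\le G(rq^2)+C$.*

*(b) For $r\ge r_1$ and $z\in\mathbb R$,*
$$\mathbb E\,\ell(r,z+Z)\ge\mathbb E f_r(z+Z)-Cq^{-5}\mathbf 1\{|z-q|\le1\}.$$

*(c) For $r\ge1$ and $z\ge q$,*
$$\mathbb E\,j(r,z+Z)\le C\big(\mathbb E\rho_r(z+Z)+z-q\big),\qquad\mathbb E|Z\,j(r,z+Z)|\le C(1+z-q).$$

*Proof.* Until the last paragraph, $r\ge r_1$ with $r_1$ sufficiently large.

**Expansion at $q$.** By (4), $r^2/(8\pi)=q^2\exp(q^2+2q^{-2}+O(q^{-4}))$. Hence $\omega(rq^2)=q^2+2q^{-2}+O(q^{-4})$ and
$$G(rq^2)=q^2+1-2q^{-2}+O(q^{-4}).$$
This gives (a).

Let $\eta(x)=G(rx^2)$, so that $f_r(x)=\eta(x)/x$. On $[q/2,3q/2]$, we have $\omega(rx^2)=q^2+O(1)$. By (5), on this interval $\eta^{(i)}=O(q^{-i})$ and $f_r^{(i)}=O(q^{1-i})$ for $1\le i\le6$. Moreover, $\eta'(q)=4/q+O(q^{-3})$ and $\eta''(q)=-4/q^2+O(q^{-4})$. The product rule yields
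$$\begin{aligned}
f_r(q)&=q+q^{-1}-2q^{-3}+O(q^{-5}),&f_r'(q)&=-1+O(q^{-2}),\\
f_r''(q)&=2q^{-1}-10q^{-3}+O(q^{-5}),&f_r^{(4)}(q)&=24q^{-3}+O(q^{-5}).
\end{aligned}$$
We also have
$$f_r'(x)=\frac{4\Gamma'-G(rx^2)}{x^2}\in[-C,0]\qquad\text{for all }x\ge q/2.\tag{8}$$

**Truncation.** By (6), $\int_0^1f_r\le Cq^4$. On $[1,\infty)$, we have $f_r\le Cq^2$. Treating $z+Z\le1$ and $z+Z>1$ separately, we get for all $z$ that
$$\mathbb E f_r(z+Z)\le Cq^4,\qquad\mathbb E\big[(1+|Z|)f_r(z+Z);|Z|>q/4\big]\le Cq^5e^{-q^2/32}.\tag{9}$$
So $\Psi(z)=\mathbb E[f_r(z+Z);|Z|\le q/4]$ differs from $\mathbb E f_r(z+Z)$ by $O(q^{-5})$, uniformly in $z$.

Expand $f_r$ around $q$ with a sixth-order remainder. Odd terms vanish by symmetry, and
$$\Psi(q)=f_r(q)+\tfrac12f_r''(q)+\tfrac18f_r^{(4)}(q)+O(q^{-5})=q+2q^{-1}-4q^{-3}+O(q^{-5}).$$
By (4) and $r\bar\Phi(q)=2$, this says that
$$\Psi(q)=q+r\psi(q)+O(q^{-5}).\tag{10}$$
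In the same way, $\Psi'(q)=-1+O(q^{-2})$, and $\Psi''=O(1/q)$ on $[q-1,q+1]$. Together with (8), this gives
$$\Psi(q+d)=\Psi(q)-d+O(|d|q^{-2}+d^2q^{-1})\qquad(|d|\le1),\tag{11}$$
$$\Psi(q)-Cd\le\Psi(q+d)\le\Psi(q)\qquad(d\ge0).\tag{12}$$

We prove (b) in three cases. We use that $r\bar\Phi(q-1)$ is of order $e^q$, that $r\psi(q-1)$ is of order $e^q/q$, and that $r\ge e^{q^2/2}$.

**Case 1: $z\le q-1$.** The second term of $\ell(r,x)$ is non-increasing in $x$. Thus
$$\mathbb E\,\ell(r,z+Z)\ge(r-1)\psi(q-1)-r^{3/4}\bar\Phi(q-1)\ge ce^q/q.$$
This exceeds $\mathbb E f_r(z+Z)$ by (9).

**Case 2: $z\ge q+1$.** Here $\mathbb E\,\ell(r,z+Z)\ge\mathbb E\min\{q+1+Z,\sqrt r\}\ge q+\frac12$. By (10) and (12), $\mathbb E f_r(z+Z)\le q+O(1/q)$.

**Case 3: $z=q+d$ with $|d|\le1$.** We have
$$\mathbb E\,\ell(r,z+Z)\ge z-\psi(\sqrt r-z)+(r-1)\psi(z)-r^{3/4}\bar\Phi(z)\ge z+r\psi(z)-Cq^{-5}.$$
Let $H(d)=r\psi(q+d)-r\psi(q)+2d$. By (10) and (11),
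$$\mathbb E\,\ell(r,z+Z)-\mathbb E f_r(z+Z)\ge H(d)-C\big(|d|q^{-2}+d^2q^{-1}+q^{-5}\big).$$
The function $H$ is convex and $H(0)=H'(0)=0$. The second equality is where the factor 2 in the definition of $q$ is needed. For $|d|\le1/q$, we have $H''(d)=r\varphi(q+d)\ge cq$. Hence $H(d)\ge c\min\{qd^2,|d|\}$.

For $1/q\le|d|\le1$, this dominates the first two error terms. For $|d|\le1/q$, half of it dominates $Cd^2/q$, and $\frac c2qd^2-C|d|q^{-2}\ge-O(q^{-5})$. This proves (b).

**Proof of (c).** Since $\log r=O(q^2)$,
$$\mathbb E[\rho_r(z+Z);|Z|\le1]\ge cq^{-5}\qquad\text{when }|z-q|\le1.\tag{13}$$
For $z\ge q$, (10) and (12) give
$$\mathbb E\,j(r,z+Z)\le z+(r+1)\psi(q)-\Psi(z)\le C(q^{-5}+z-q).$$
The term $q^{-5}$ is bounded using (13) if $z-q\le1$, and by $z-q$ otherwise. This proves the first inequality.

For the second, $r\,\mathbb E[|Z|(z+Z)^-]=r\bar\Phi(z)\le2$. When $|Z|\le q/4$, (8) and $f_r(q)=q+O(1/q)$ give
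$$|z+Z-f_r(z+Z)|\le C(1+|Z|+z-q).$$
By (9) and the Gaussian tail bound, the event $|Z|>q/4$ contributes at most $C(1+z-q)$.

It remains to consider $r\le r_1$, where $q\le C$ and $f_r\le C$. Claim (a) is immediate. Both left-hand sides in (c) are at most $C(1+z-q)$. If $z-q\le1$, then $\mathbb E\rho_r(z+Z)\ge c$. So (c) holds too. ∎

### A.2 Proof of Theorem 1

Since $R(n)\le n\sum_a\mathbb E[\Delta_a]$, we may assume that $n\ge100$. For $k\in[n-1]$, let $q_k=q(n/k)$ and $b_k=q_k/\sqrt k$. Both sequences are non-increasing. Also $b_1>2$, and $b_k=0$ for $k\ge n/4$. By the definition of $q$ and (3),
$$\bar\Phi(q_k)\le2k/n,\qquad q_k\le\sqrt{2\log(n/k)}.$$

**Reduction to one action.** Let $\bar\varepsilon_k$ be the average of the first $k$ terms of an i.i.d. standard normal sequence. For $u\in\mathbb R$, define
$$X_k=u-\bar\varepsilon_k,\qquad\tau(u)=\min\{k\in[n-1]:X_k>b_k\},\qquad W=\max_{k\in[n-1]}(-\bar\varepsilon_k-b_k)^+,$$
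where $\tau(u)=n$ if there is no such $k$. Let $T(u)=\mathbb E\,\tau(u)$. Note that $\mathbb P(W>u)=\mathbb P(\tau(-u)<n)$ for $u>0$.

Generate the rewards of each action from its own noise sequence. This gives copies $\tau_a$ and $W_a$ that are independent across actions and independent of $\theta$.

The index of $A_*$ never falls below $\theta_{A_*}-W_{A_*}$. An action whose index falls below this value is never taken again. Thus $N_a\le\tau_a(\Delta_a-W_{A_*})$ for $a\ne A_*$, and
$$R(n)\le\int_0^\infty w(u)V(u)\,du,\qquad V(u)=u\,\mathbb E\,T(u-W).\tag{14}$$

**The flat measure.** Let $Q$ be the product of Lebesgue measure in $u$ and the law of the noise. We write $Q[\cdot]$ for its integral and $\tau=\tau(u)$.

For fixed $k$, replacing the coordinate $u$ by $X_k$ preserves $Q$. The differences $(X_i-X_k)_{i\le k}$ depend only on the noise, and they are independent of $(\bar\varepsilon_i)_{i\ge k}$. Therefore, under $Q$ and conditionally on $X_1,\dots,X_k$,
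$$u\sim\mathcal N\Big(X_k,\frac1k\Big),\qquad X_{k+1}\sim\mathcal N\Big(X_k,\frac1{k(k+1)}\Big).\tag{15}$$
Although $Q$ is infinite, these are exact statements about iterated integrals.

**Lemma 7.**

*(a) For $2\le k<n$, we have $k(b_{k-1}-b_k)\le b_k+4$.*

*(b) We have $\int_0^\infty(T(u)-1)\,du\le C\sqrt n$, $\ \mathbb EW\le C/\sqrt n$, and $\mathbb P(W>1/4)\le C/n$.*

*(c) For $u>0$, we have $T(u)\le1+(G(nu^2)+C)/u^2$.*

*Proof.* (a) By (3), $(-\log\bar\Phi)'\ge1/2$ on $[0,\infty)$. So $q_{k-1}-q_k\le2\log\frac k{k-1}\le\frac2{k-1}$, and
$$b_{k-1}-b_k=\frac{q_{k-1}-q_k}{\sqrt{k-1}}+b_k\Big(\sqrt{\tfrac k{k-1}}-1\Big)\le\frac2{(k-1)^{3/2}}+\frac{b_k}{2(k-1)}.$$
Multiply by $k\le2(k-1)$.

(b) The event $\tau(u)>k$ implies $u\le b_k+\bar\varepsilon_k$. Hence
$$\int_0^\infty(T(u)-1)\,du\le\sum_{k<n}\mathbb E(b_k+\bar\varepsilon_k)^+\le\sum_{k<n}\frac{q_k+1}{\sqrt k}\le C\sqrt n.$$

Next, $\mathbb EW=Q(u<0,\tau<n)$. The event $\tau=1$ contributes $\psi(q_1)\le2/n$. On $\tau=k<n$, (15) shows that the conditional probability of $u<0$ is at most $\min\{2k/n,1/2\}$. So for $2\le k<n$,
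$$Q(u<0,\tau=k)\le\frac{4k}nQ(u>0,\tau=k)\le\frac{8(k-1)}nQ(u>0,\tau=k).$$
Summing gives $\mathbb EW\le\frac2n+\frac8n\int_0^\infty(T(u)-1)\,du\le C/\sqrt n$.

Finally, by a union bound and (3), $\mathbb P(W>1/4)\le\sum_k(2k/n)e^{-k/32}\le C/n$.

(c) Choose a real $s\in(0,n/4)$ with $q(n/s)=u\sqrt s$, and call this common value $p$. If $k\ge s/4$, then $\bar\Phi(q_k)\ge\bar\Phi(p)/4$, so $q_k^2\le p^2+3$ by (3). If $k<s/4$, then $u\sqrt k<p/2$.

Therefore every $k$ with $u\sqrt k\le q_k+Z$ satisfies $u\sqrt k\le M$, where $M=\max\{p/2,\sqrt{p^2+3}+Z\}$. It follows that
$$T(u)-1\le\sum_{k<n}\mathbb P(u\sqrt k\le q_k+Z)\le\frac{\mathbb EM^2}{u^2}\le\frac{p^2+4+(p^2/4)\bar\Phi(p/2)}{u^2}\le\frac{p^2+5}{u^2}.$$
Since $nu^2=(n/s)p^2$, Lemma 6(a) gives $p^2\le G(nu^2)+C$. ∎

The next lemma handles small gaps.

**Lemma 8.** *Let $v:[0,\infty)\to[0,1]$ be 1-Lipschitz and vanish on $[1,\infty)$. Then $\int_0^\infty v(u)(V(u)-f_n(u))\,du\le C$.*

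*Proof.* Split the integral of $vV$ at $u=W$, and use $T\le n$ on the lower part. This gives
$$\int_0^\infty vV\le\mathbb E\int_0^\infty(u+W)v(u+W)T(u)\,du+n\int_0^\infty u\,v(u)\,\mathbb P(W>u)\,du.$$
The function $uv(u)$ is 2-Lipschitz and vanishes for $u\ge1$. By Lemma 7(b), removing $W$ from the first integral costs at most $2\,\mathbb E[W]\int_0^1T\le C$. Thus
$$\int_0^\infty v(V-f_n)\le C+Q[v(|u|)J],\qquad J=\tau u^++nu^-\mathbf 1\{\tau<n\}-f_n(u).$$
Let $k_0\ge1$ be the largest $k$ with $b_k>2$. By Lemma 7(a), $b_{k_0}\le5$. We bound $Q[v(|u|)J]$ on three events.

**Case 1: The action is never abandoned, $\tau=n$.** Then $J\le nu^+$ and $u\le\bar\varepsilon_{n-1}$. The contribution is at most $\frac n2\mathbb E[\bar\varepsilon_{n-1}^2]\le1$.

**Case 2: The action is abandoned early, $\tau\le k_0$.** Drop the term $-f_n(u)$. For $0<u\le1$, the event $\tau=k\le k_0$ implies $\bar\varepsilon_k<-1$. So positive $u$ contribute at most $\sum_kk\bar\Phi(\sqrt k)\le C$. By (3), negative $u$ contribute at most
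$$\sum_{k\le k_0}\int_0^\infty nx\,\bar\Phi(q_k+x\sqrt k)\,dx\le\sum_{k\le k_0}\frac2{q_k^2}\le\frac{2k_0}{q_{k_0}^2}=\frac2{b_{k_0}^2}\le\frac12.$$

**Case 3: The event $E=\{k_0<\tau<n\}$ occurs.** This event has bounded measure, because
$$Q(E)\le Q(u<0,\tau<n)+Q(u>0,\tau>k_0)\le\mathbb EW+\mathbb E(b_{k_0}+\bar\varepsilon_{k_0})^+\le C.$$

We first bound the scaled overshoot $S=\tau(X_\tau-b_\tau)$. Fix $k_0<k<n$ and condition on $X_1,\dots,X_{k-1}$ with $\tau\ge k$. By (15), $X_k-b_k$ is Gaussian with mean at most $b_{k-1}-b_k$ and variance $1/(k(k-1))$. Any $Y\sim\mathcal N(\mu,\varsigma^2)$ satisfies $\mathbb E[Y\mid Y>0]\le\mu^++\varsigma$. So by Lemma 7(a),
$$Q[S;\tau=k]\le(b_k+4+\sqrt2)\,Q(\tau=k)\le8\,Q(\tau=k).$$
Hence $Q[S;E]\le C$.

Now condition on $X_1,\dots,X_k$ with $\tau=k$. Let $r=n/k$ and $z=\sqrt kX_k>q_k$. By (15) and (7), we can write
$$u=(z+Z)/\sqrt k,\qquad J=\sqrt k\,j(r,z+Z),\qquad S=\sqrt k\,(z-q_k)\ge z-q_k.$$
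Since $v$ is 1-Lipschitz,
$$v(|u|)J\le v(X_k)\sqrt k\,j(r,z+Z)+|Z\,j(r,z+Z)|.$$
By Lemma 6(c) and (7), the conditional mean of the right-hand side is at most that of $C(1+S+\rho_n(u))$. Integrating over $E$ gives
$$Q[v(|u|)J;E]\le C\Big(Q(E)+Q[S;E]+\int_{\mathbb R}\rho_n\Big)\le C.\qquad∎$$

**Large gaps.** Let $u\ge1/2$. When $W\le1/4$, we have $(u-W)^{-2}\le u^{-2}(1+6W/u)$. By Lemma 7(b,c), the monotonicity of $G$, and $f_n\le\sqrt n$,
$$V(u)\le un\,\mathbb P(W>1/4)+u+\Big(f_n(u)+\frac Cu\Big)\Big(1+\frac{6\,\mathbb EW}u\Big)\le f_n(u)+Cu.\tag{16}$$

**Conclusion.** Let $\chi(u)=\min\{1,(2-2u)^+\}$. By Lemma 4, $w\chi$ is $K(s_0+2\sqrt{s_0})$-Lipschitz, and it vanishes on $[1,\infty)$. Apply Lemma 8 to $w\chi$ divided by this constant. Apply (16) to the remaining weight $w(1-\chi)$, which vanishes on $[0,1/2]$. By (7) and (14),
$$R(n)-B(n)\le CK(s_0+\sqrt{s_0})+C\int_0^\infty u\,w(u)\,du.$$
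The last integral equals $\sum_a\mathbb E[\Delta_a]$. ∎

### A.3 Proof of Theorem 2

Fix any policy.

**Step 1: Splitting the regret.** Write $N_a\Delta_a=\min\{N_a\Delta_a,\sqrt n\}+(N_a\Delta_a-\sqrt n)^+$. Every suboptimal action has gap at least $D_{A_*}^-$, so
$$\sum_a(N_a\Delta_a-\sqrt n)^+\ge\big((n-N_{A_*})D_{A_*}^--K\sqrt n\big)^+.$$
Let $s_a=s_0+N_a$. Since $D_a^-=0$ for $a\ne A_*$, on every sample path we have
$$\sum_aN_a\Delta_a\ge\sum_aI_a-s_0\sum_a\Delta_a,\qquad I_a=\min\{s_aD_a^+,\sqrt n\}+\big((n-s_a)D_a^--K\sqrt n\big)^+.\tag{17}$$

**Step 2: Absorbing the error in Lemma 6(b).** By (13), there is a universal $C_0$ such that the error term in Lemma 6(b) is at most $C_0\,\mathbb E[\rho_r(z+Z);|Z|\le1]$.

For large $y$, we have $f'(y)\le-y^{-2}$, while $\rho'(y)=o(y^{-2})$ and $\rho(y)=o(f(y))$. So there is a universal $y_1\ge1$ such that $f-C_0\rho$ is positive and decreasing on $[y_1,\infty)$. Let
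$$r_0=\max\{r_1,y_1^2,K^4\},\qquad g(y)=(f(y)-C_0\rho(y))\mathbf 1\{y\ge r_0\}.$$
Then $0\le g\le f\le1$ everywhere, and $f-g\ge C_0\rho$ on $[y_1,\infty)$. By (6),
$$\int_{\mathbb R}(f-g)\le\int_0^{r_0}f+2C_0\le C(\log K)^2.\tag{18}$$

For $r>0$, define
$$m(r,x)=\min\{x^+,\sqrt r\}+\big((r-1)x^--K\sqrt r\big)^+-g_r(x).$$
This function has two properties.

*(i) The set $\{x:m(r,x)<0\}$ is empty or a bounded interval $[x_1,x_2)$.* Indeed, $m(r,x)\ge0$ for $x<r_0/\sqrt r$ and for $x\ge\sqrt r$. On $[r_0/\sqrt r,\infty)$, it is continuous and non-decreasing. In particular, the set is empty when $r\le r_0$.

*(ii) For all $z$, we have $\mathbb E\,m(r,z+Z)\ge0$.* By (i), we may assume that $r>r_0$. Then $K\sqrt r\le r^{3/4}$, so
$$m(r,\cdot)\ge\big(\ell(r,\cdot)-f_r\big)+(f_r-g_r).$$
If $|z-q(r)|>1$, the claim follows from Lemma 6(b). Otherwise, on $|Z|\le1$ we have $\sqrt r(z+Z)\ge\sqrt r\ge y_1$, and hence $f_r-g_r\ge C_0\rho_r$ at $z+Z$. By the choice of $C_0$, this covers the error term.

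**Step 3: Passing to the posterior.** Fix $a$, and condition on $\theta_{-a}$ and the complete history of $n$ rounds. Let $r=n/s_a$ and $x=\sqrt{s_a}D_a$. By (7),
$$I_a-g_n(D_a)=\sqrt{s_a}\,m(r,x).$$
The conditional density of $\theta_a$ is proportional to $h(\theta)\prod_{t:A_t=a}e^{-(Y_t-\theta_a)^2/2}$. By Assumption 1, the conditional density of $x$ is therefore proportional to $e^{\xi(x)-x^2/2}$ for a finite convex function $\xi$.

We claim that $m(r,x)$ has a non-negative conditional mean. This is clear if the set in (i) is empty. Otherwise, let $\alpha+zx$ be the affine function that agrees with $\xi$ at $x_1$ and $x_2$. By convexity, $\xi$ lies below it on $[x_1,x_2)$, where $m<0$, and above it elsewhere, where $m\ge0$. Hence by (ii),
$$\int m(r,x)e^{\xi(x)-x^2/2}\,dx\ge\int m(r,x)e^{\alpha+zx-x^2/2}\,dx=\sqrt{2\pi}\,e^{\alpha+z^2/2}\,\mathbb E\,m(r,z+Z)\ge0.$$

Thus $\mathbb EI_a\ge\mathbb E g_n(D_a)$. By Lemma 4 and (18),
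$$\mathbb E g_n(D_a)\ge\mathbb E f_n(D_a)-C\sqrt{s_0}\,(\log K)^2.$$
Summing over $a$ and using (17) and (7) proves the theorem. ∎

### A.4 Proof of Lemma 4

Let $p$ be the density of $D_a$ given $\theta_{-a}$. By Assumption 1, $\log p(x)+s_0x^2/2$ is convex, so $p$ is locally Lipschitz. At a point of differentiability $x$, let $\beta=p'(x)/p(x)$. Convexity gives $p(x+y)\ge p(x)e^{\beta y-s_0y^2/2}$ for all $y$. Integrating over $y$ yields
$$p(x)\le\sqrt{s_0/(2\pi)}\,e^{-\beta^2/(2s_0)}.$$
Therefore $p(x)\le\sqrt{s_0}$ and $|p'(x)|=|\beta|p(x)\le s_0$. Both the upper bound and the Lipschitz bound are preserved by averaging over $\theta_{-a}$. ∎

### A.5 Proof of Corollary 5

By Theorems 1 and 2, it suffices to expand $B(n)$. By (7),
$$B(n)=c_h\int_0^{\sqrt n}f(y)\,dy+\int_0^\infty G(nu^2)\,\frac{w(u)-c_h\mathbf 1\{u\le1\}}u\,du.$$
By (6), the first term is $c_h(\omega_n^2/8+\omega_n-\frac14\log\omega_n)+O(1)$.

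For the second term, (5) gives $|G(nu^2)-G(n)|\le4|\log u|$. Since $w$ is Lipschitz and $\int_0^\infty uw(u)\,du<\infty$,
$$\int_0^\infty(1+|\log u|)\,\frac{|w(u)-c_h\mathbf 1\{u\le1\}|}u\,du<\infty.$$
So the second term is $\kappa_hG(n)+O(1)=\kappa_h\omega_n+O(1)$. This proves the first formula.

For the second formula, let $\lambda=2L-\log(8\pi)$. From $\omega_n+3\log\omega_n=\lambda$, we get $\omega_n=\lambda-3\log\lambda+O(\lambda^{-1}\log\lambda)$. Also $\log\lambda=\log L+\log2+O(1/L)$. Hence $\omega_n=2L+O(\log L)$ and
$$\frac{\omega_n^2}8=\frac{L^2}2-\frac32L\log L-\frac{\log(64\pi)}2L+\frac98(\log L)^2+O(\log L).$$
Substituting these into the first formula gives the second. ∎
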